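# Tower-Type Sample Complexity in Identifiable Multilayer Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent theory identifies the layers of an additive generative hierarchy by removing the component-wise reparameterizations between them. It assumes that each Gaussian innovation has exactly the dimension that makes its transition invertible. We show that without this assumption, identifiability can persist at a statistical cost that is a tower of exponentials in the depth. We study angle-valued hierarchies of $K$ stages with known analytic means. Each stage consists of a noiseless additive layer with strictly monotone edge functions, followed by an additive layer with full-rank Gaussian noise. The only unknowns are one root dependence parameter and component-wise warps in a small $C^s$ ball, for any finite $s\ge2$. Under explicit regularity bounds, estimating the parameter to a small accuracy $\delta$ requires at least $\exp(\exp(\cdots\exp(\delta^{-c})))$ samples, with $K$ exponentials and with $c>0$ independent of $K$. For an explicit, sufficiently nonlinear and overdetermined family, we prove identifiability and an upper bound of the same height. In that family, polynomially many samples suffice if the innovations are dimension-matched or the warps are known.

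## 1 Introduction

An identifiability theorem says that the observed distribution determines the latent structure. It leaves open how precisely that distribution must be known. This question is especially relevant for hierarchical models, whose identifiability proofs recover one layer at a time and feed each conclusion into the next step.

The theory of hierarchically identifiable representation learning (HIRL; Anonymous, 2026) has this form. It considers transitions $z^{\ell+1}=A^\ell r^\ell(z^\ell)+B^\ell\epsilon^\ell$ with additive features and Gaussian innovations. At every layer, a null-space argument and a Gaussian deconvolution remove an unknown component-wise map. The theory requires *dimension matching*: $\dim\epsilon^\ell=\dim z^{\ell+1}-\dim z^\ell$.

Common architectures violate this condition in both directions. The image decoder in the HIRL experiments has no innovations, whereas deep latent Gaussian models add full-rank noise after deterministic hidden layers (Rezende et al., 2014; Sønderby et al., 2016). It is therefore natural to ask how far the guarantee can be extended.

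In this work, we show that the recursion can remain valid outside the dimension-matched regime while losing an exponential at every noisy layer. No estimator avoids this loss. It occurs even when the weights, the feature shapes and the noise covariances are all known, and the task is only to decide whether two root variables are independent.

We make three contributions. First, we prove a lower bound of tower height $K$ around every regular analytic, angle-valued hierarchy with $K$ pairs of noiseless and fully noisy layers (Theorem 1). Second, we construct an identifiable family for which height $K$ is also sufficient (Theorem 2). Third, we locate the cause: in the same family, either matching the innovation dimensions or revealing the inter-layer warps makes the sample complexity polynomial.

## 2 Background

**Hierarchical identifiability.** Additive decoders are identifiable under a sufficient-nonlinearity condition (Lachapelle et al., 2023). HIRL combines this condition with a null-space argument related to that of Lyu & Fu (2022). Other multilayer results rely on pure children or discrete latent variables (Kong et al., 2023; Lee & Gu, 2025). Available finite-sample guarantees are much milder than the bound proved here. Lyu & Fu (2022) obtain a polynomial statistical error for one noiseless post-nonlinear layer, and Ren et al. (2026) learn random hierarchy models with a sample size that is singly exponential in depth.

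**Deconvolution and instability.** One Gaussian convolution leads to logarithmic minimax rates for densities (Carroll & Hall, 1988; Fan, 1991). Genovese et al. (2012) prove a logarithmic lower bound for manifolds by hiding a small oscillation under the noise. Entropy arguments give logarithmic instability for many inverse problems (Mandache, 2001; Koch et al., 2021). These lower bounds correspond to one exponential. We know of no earlier lower bound for an identifiable latent-variable model in which the number of exponentials grows with depth.

**Superposition and oscillatory perturbations.** Our construction encodes multivariate information in univariate functions, in the spirit of Kolmogorov (1957). It also adapts three established devices: resonant oscillations from nonlinear control (Liu, 1997), dithering (Schuchman, 1964), and norming sets obtained from Markov inequalities (Calvi & Levenberg, 2008). The versions needed here are proved in full.

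**Notation.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals and densities on $\mathbb T^d$ refer to the uniform probability measure. We write $\exp_K$ for the $K$-fold iterated exponential, $\mathrm{TV}$ for total variation distance, $W$ for Wasserstein-1 distance, and $\mathrm i$ for the imaginary unit. We set $\|v\|_{C^s}=\max_{0\le j\le s}\|v^{(j)}\|_\infty$. A tilde marks quantities belonging to a second hierarchy.

## 3 Model definition

### 3.1 Hierarchy with unknown warps

**Assumption 1 (Angular additive transitions).** *The states $z^\ell\in\mathbb T^{d_\ell}$ and the observation $x=z^L$ satisfy*
$$t^\ell=h^\ell(z^\ell),\qquad z^{\ell+1}=\mu^\ell(t^\ell)+B^\ell\epsilon^\ell \pmod{2\pi},\qquad \mu^\ell_a(t)=\sum_{i=1}^{d_\ell}f^\ell_{ai}(t_i).\tag{1}$$
*The matrices $B^\ell$ and the smooth real edge functions $f^\ell_{ai}$ are known, and $f^\ell_{ai}(t+2\pi)-f^\ell_{ai}(t)\in2\pi\mathbb Z$. The innovations are independent standard Gaussian vectors, independent of the root. The root has dimension $d_0\ge2$ and density $1+\theta\cos(z_1-z_2)$, with unknown $\theta\in[0,1/2]$.*

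**Assumption 2 (Small component-wise warps).** *Fix an integer $s\ge2$ and $0<\rho\le1/2$. Each unknown map $h^\ell$, $0\le\ell<L$, acts component-wise. Its components have the form $\mathrm{id}+v$, where $v$ is periodic, has mean zero and satisfies $\|v\|_{C^s}\le\rho$.*

We call such maps *admissible warps*. Since $\mu^\ell\circ h^\ell$ is additive, (1) has the HIRL form. It can also be read as a Euclidean hierarchy followed by the additive readout $(\cos z^L,\sin z^L)$.

The parameter $\theta$ is unaffected by the usual root ambiguity, because $\theta/\pi$ is the total variation distance between the root law and the product of its marginals. Let $\mathbb P_{\theta,h}$ be the law of $x$. The *sample complexity* $n^*(\delta)$ is the least $n$ for which some estimator based on $n$ independent observations satisfies $|\hat\theta-\theta|<\delta$ with probability at least $2/3$, for every $(\theta,h)$.

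### 3.2 Two-layer stages

Let $D\ge\max(10,1/\rho)$ be an integer. Two consecutive transitions form a *$D$-regular stage* if:

1. The input, hidden and output widths are at most $D$.
2. Every edge function is holomorphic on the strip $|\mathrm{Im}\,t|\le1/D$ and satisfies $|f'|\le D$ there.
3. The first transition has no innovation, and its edge functions satisfy $|\mathrm{Re}\,f'|\ge1/D$ on this strip.
4. The second transition has innovation covariance $BB^\top\succeq I/D$.

**Assumption 3 (Regular stages).** *The depth is $L=2K$ with $K\ge1$. For some $D_0$ and every $k=0,\dots,K-1$, transitions $2k$ and $2k+1$ form a $D_0^{k+1}$-regular stage.*

A stage is thus a Gaussian conditional distribution whose mean is a fully connected network with one hidden layer. The assumption allows the exponential growth of width that HIRL requires.

## 4 Hierarchical sample complexity

Our main result holds for every choice of means satisfying the assumptions above, whatever additional rank conditions they meet. The proof is in Appendix B.

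**Theorem 1 (Tower lower bound).** *Under Assumptions 1–3, there are $c,\delta_0>0$, depending only on $s$ and $D_0$, with the following property. For every $0<\delta\le\delta_0$, there are admissible warps $h,\tilde h$ such that*
$$\mathrm{TV}\big(\mathbb P_{0,h},\mathbb P_{2\delta,\tilde h}\big)\le\frac1{3\exp_K(\delta^{-c})}.$$
*Consequently, $n^*(\delta)\ge\exp_K(\delta^{-c})$.*

The constants do not depend on $K$, so the sample complexity grows as a tower even at the fixed accuracy $\delta_0$. The bound passes to every larger model class, including those in which the edge functions or innovation covariances are also unknown.

**Proof overview.** Suppose that two input laws of a stage are at distance $\eta$. We choose its warps so that the output laws are at distance $\exp(-\eta^{-c'})$, where $c'>0$ depends on the stage.

The difficulty is that the input discrepancy is multivariate, while the warps are univariate. We first place weak oscillations in the input warps. A high-frequency function of one hidden unit then resonates with these oscillations and selects one multivariate Fourier mode. Next, we add a dither to the hidden warps, which spreads the hidden state over a thin tube. Small changes of the hidden warps can now correct all moments up to a degree $N=\eta^{-\Omega(1)}$, with exponentially small error. The Gaussian noise hides the higher moments. The construction needs no special form of the input discrepancy, so it can be repeated at the next stage.

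### 4.1 An identifiable family

Theorem 1 does not assume identifiability. We now give an identifiable family to which it applies. For $t\in\mathbb T^d$, put $S=\sum_it_i$ and define $3d+2$ outputs by
$$y_0=S,\quad y_i=S+t_i,\quad y_{d+i}=S+\tfrac12\cos t_i,\quad y_{2d+i}=S+\tfrac12\sin t_i,\quad y_*=\sum_{a=0}^{3d}y_a,\tag{2}$$
where $1\le i\le d$. We use three transitions with this same conditional mean.

- A *noiseless* transition is (2) itself.
- A *full* transition adds independent standard Gaussians to $y_0,\dots,y_{3d}$. Its coordinate $y_*$ is the sum of these noisy values plus one more independent standard Gaussian.
- A *matched* transition is like a full one, except that $y_0,y_2,\dots,y_d$ receive no noise. It therefore has $(3d+2)-d$ innovations.

Take $d_0=2$, so that $d_\ell=3^{\ell+1}-1$. The *alternating architecture* has $K$ stages, each a noiseless transition followed by a full one. The *matched architecture* has $2K$ matched transitions. Both are sufficiently nonlinear and overdetermined in the sense of HIRL, and the alternating architecture satisfies Assumption 3 (Appendix A).

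**Theorem 2 (Identifiability and matching height).** *In either architecture, under Assumptions 1–2, the law $\mathbb P_{\theta,h}$ determines $\theta$ and all the warps. Moreover, there is a constant $C$, depending only on $K$, such that for $0<\delta\le1/4$:*

*(a) the alternating architecture has $n^*(\delta)\le\exp_K(\delta^{-C})$;*

*(b) the matched architecture has $n^*(\delta)\le\delta^{-C}$;*

*(c) in either architecture, $C\delta^{-2}$ samples suffice if the warps are known, uniformly over admissible warps.*

The proof is in Appendix C. For the alternating architecture with fixed $K$, $s$ and $\rho$, the two theorems give
$$n^*(\delta)=\exp_K\big(\delta^{-\Theta(1)}\big)\qquad(\delta\to0).$$
Equivalently, the best accuracy attainable from $n$ samples lies between two negative powers of the $K$-fold iterated logarithm of $n$.

## 5 Discussion and conclusion

**Implications.** Sufficient nonlinearity and overdetermined mixing do not make an identifiable hierarchy learnable at any practical sample size. Our two architectures have the same widths, conditional means and unknowns, yet one has polynomial sample complexity and the other requires a tower. Repeated noise alone does not explain the gap, since Theorem 2(c) gives the parametric rate through all $K$ noisy layers. The cost comes from the combination of noise with unknown inter-layer reparameterizations.

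**Limitations and future directions.** The bounds match in tower height, but the exponents $c$ and $C$ are not matched. The lower bound is a worst-case statement and uses finite-order smoothness, periodicity and noiseless hidden layers. We do not settle the cases of uniformly analytic warps, unbounded non-periodic observations, or full-rank noise after every additive layer. The upper bound is proved only for the family in Section 4.1.

**Conclusion.** Hierarchical identifiability can hold without dimension matching. However, any uniform finite-sample guarantee that covers the regular stages studied here must pay one exponential per stage.

## A Verification of assumptions

**Overdetermination.** The mean (2) equals $Ar(t)$ with $r(t)=(t_i,\cos t_i,\sin t_i)_{i\le d}$. These $3d$ features are linear functions of the differences $y_a-y_0$. Hence $A$ has rank $3d<3d+2$.

**Sufficient nonlinearity.** This condition asks that the $2d$ first and pure second derivatives of $r\circ h$ be linearly independent. Different coordinates occupy different blocks. Within a block, $\gamma(t)=(t,\cos t,\sin t)$ has orthogonal nonzero derivatives $\gamma',\gamma''$. After warping, the two vectors are $h'\gamma'$ and $h'^2\gamma''+h''\gamma'$. They are uniformly independent because $h'\in[1/2,3/2]$ and $|h''|\le1/2$.

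**Invertibility of matched transitions.** The map $t\mapsto(y_0,y_2,\dots,y_d)$ is linear with an integer inverse. Given $t$, the remaining Euclidean coordinates determine the innovations by an invertible affine map. The other HIRL conditions (Gaussian-flat directions, conditional centering and the Khatri–Rao rank condition) are neither used nor claimed here.

**Regularity.** Let $m=3d+2$. On $|\mathrm{Im}\,t|\le1/10$, the edge functions of (2) satisfy $\mathrm{Re}\,f'\ge0.49$ and $|f'|\le2m$. A full transition has $\|B^{-1}\|_F^2=2m-1$, so $BB^\top\succeq I/(2m)$. Since $2d_{2k+2}\le54^{k+1}$, the alternating architecture satisfies Assumption 3 with $D_0=\max(54,\lceil1/\rho\rceil)$.

## B Proof of Theorem 1

For a periodic function $F$, let $\|F\|_{[r]}$ be the supremum of the modulus of its holomorphic extension to $\{|\mathrm{Im}\,t|_\infty\le r\}$. We use the standard bounds, valid for $0<r\le1$,
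$$|\hat F(j)|\le e^{-r|j|_1}\|F\|_{[r]},\qquad\sum_{j\in\mathbb Z^d}e^{-r|j|_1/2}\le(5/r)^d.\tag{3}$$
A density $p$ is *$D$-regular* if $p\ge e^{-5D^2}$ and $\|p\|_{[1]}\le e^{D^2}$.

*Proof.* We apply Proposition 1 below to the stages in order.

First we check that the input density of stage $k$ is $D$-regular for $D=D_0^{k+1}$, whatever the earlier warps are. This is immediate at the root. Every later input is a mixture of translates of the wrapped $\mathcal N(0,I/D)$ law in dimension at most $D$. Each one-dimensional factor of that density is at least $\sqrt{2\pi D}\,e^{-\pi^2D/2}\ge e^{-5D}$. On the unit strip, its modulus is at most
$$\sum_je^{-j^2/(2D)+|j|}\le2e^{D/2}(1+\sqrt{2\pi D})\le e^D.$$

Let $\lambda=(sD_0)^{C_0}$, with $C_0$ from Proposition 1. At stage $k$ the proposition applies with $\Lambda=\lambda^{k+1}$. Set
$$c=1/(2\lambda),\qquad\delta_0=\exp(-2\lambda^3),\qquad Y_0=\delta^{-c},\qquad Y_{k+1}=e^{Y_k}.$$
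For $\delta\le\delta_0$, induction gives $Y_k\ge\exp(\lambda^{k+2})$.

We claim that the warps can be chosen so that
$$\mathrm{TV}(z^{2k},\tilde z^{2k})\le Y_k^{-2\lambda^{k+1}},\qquad k=0,\dots,K.$$
For $k=0$, the left side is $2\delta/\pi\le\delta=Y_0^{-2\lambda}$. If the claim holds at $k$, Proposition 1 with $X=Y_k^2$ makes the next distance at most
$$e^{-Y_k^2}=Y_{k+1}^{-Y_k}\le Y_{k+1}^{-2\lambda^{k+2}}.$$
At $k=K$ we obtain a distance of at most $1/(3Y_K)$, as required.

For a successful estimator, the event $\{\hat\theta<\delta\}$ has probability at least $2/3$ under the first hierarchy and at most $1/3$ under the second. The two $n$-sample laws are within $n/(3Y_K)$ in total variation. Hence $n\ge Y_K=\exp_K(\delta^{-c})$. □

For the rest of this appendix, fix a $D$-regular stage. Its first mean is $\mu:\mathbb T^d\to\mathbb T^m$, with edge functions $f_{ai}$. Its second mean is $\nu$, with innovation covariance $\Sigma$.

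An integer $N$ is *large* if $N\ge\exp((sD)^{C_1})$ for a sufficiently big absolute constant $C_1$. We use largeness in two ways: $N$ absorbs factors of size $\exp((sD)^{O(1)})$, and $e^{\sqrt N}$ absorbs factors of size $N^{(sD)^{O(1)}}$. Only finitely many such factors occur, all with absolute implied constants.

**Lemma 1 (One hidden unit detects every Fourier mode).** *For every large integer $R$, there is an admissible warp $g$ of $\mathbb T^d$ with the following property. Let $t=g(z)$, where $z$ has a $D$-regular density $p$. For every hidden unit $a$ and every $F$ with $\|F\|_{[1/R]}<\infty$,*
$$\|F\|_\infty\le R^{20sd^2}\max_{\omega\in\{1,\dots,R^{15d}\}}\big|\mathbb E\,F(t)e^{\mathrm i\omega\mu_a(t)}\big|+R^{-3}\|F\|_{[1/R]}.\tag{4}$$

*Proof.* **Step 1: Construction.** Let $\mathcal J=\{j\in\mathbb Z^d:|j|_\infty\le R^2\}$ and $J=|\mathcal J|$, so that $mJ\le R^{3d}$. Choose a bijection $\iota:\mathcal J\to\{J+1,\dots,2J\}$. Put $M=R^{12d}$ and $\tau=R^{-20sd}$. For $1\le a\le m$ and $j\in\mathcal J$, define
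$$\omega_{aj}=(4D^2)^aM\iota(j)\in[M,R^{15d}],\qquad\varphi_{aji}(z)=\omega_{aj}f_{ai}(z)+j_iz.$$
Set $g_i=\mathrm{id}+\chi_i$, where
$$\chi_i=\tau\sum_{a,j}(2\cos\varphi_{aji}-c_{aji})$$
and $c_{aji}\in[-2,2]$ is the mean of $2\cos\varphi_{aji}$.

The function $\chi_i$ is periodic, has mean zero and satisfies $\|\chi_i\|_\infty\le4\tau R^{3d}$. Since $|\varphi_{aji}'|\le R^{16d}$ on the strip, Cauchy's estimate on discs of radius $R^{-16d}$ gives
$$\|\chi_i\|_{C^s}\le6s!\,\tau R^{3d+16sd}\le1/D\le\rho.$$
Thus $g$ is admissible.

**Step 2: Resonance in one coordinate.** Fix $a,j,i$, and write $\omega=\omega_{aj}$ and $f=f_{ai}$. For a function $u(t,z)$ on $\mathbb T^2$, define
$$I_iu=\frac1{\mathrm i\tau\omega}\int u(g_i(z),z)\,e^{\mathrm i\omega f(g_i(z))}dz,\qquad I_i^0u=\int u(z,z)f'(z)e^{-\mathrm ij_iz}dz.$$
We show that
$$|I_iu-I_i^0u|\le5R^{-8d}\|u\|_{[1/R]}.\tag{5}$$

Normalize $\|u\|_{[1/R]}=1$. Taylor expansion in $t$ about $t=z$ writes the first integrand as
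$$ue^{\mathrm i\omega f}+\mathrm i\omega\chi_if'ue^{\mathrm i\omega f}+\chi_i(\partial_tu)e^{\mathrm i\omega f}+\mathcal R,\qquad|\mathcal R|\le e(D\omega\chi_i)^2.$$
The remainder bound is Cauchy's estimate on discs of radius $1/(D\omega)$, where $|ue^{\mathrm i\omega f}|\le e$. After division by $\tau\omega$, the third term is at most $4R^{3d+1}/M\le4R^{-8d}$, and the remainder is at most $16eD^2\tau R^{21d}\le R^{-18d}$.

In the second term, expand the cosines of $\chi_i$ into exponentials. The summand containing $e^{-\mathrm i\varphi_{aji}}$ contributes exactly $I_i^0u$. Every other summand, and also the first term, has a phase $\phi$ equal to $\omega f$ or $\omega f\pm\varphi_{bli}$ for some $b$ and $l\in\mathcal J$.

Each of these phases satisfies $|\mathrm{Re}\,\phi'|\ge M$ on the strip. Indeed, $|\mathrm{Re}\,\omega_{bl}f_{bi}'|$ lies in the interval $(4D^2)^bMJ\,[1/D,2D]$. These intervals are at least $2M$ from zero and, for different $b$, from each other. When $b=a$, a nonzero value of $\omega\pm\omega_{al}$ has modulus at least $4D^2M$. Finally, $|l_i|\le M$.

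Since $\mathrm{Re}\,\phi'$ has constant sign, shifting the contour to one of the lines $\mathrm{Im}\,z=\pm1/R$ bounds each such oscillatory integral by $De^{-M/R}$. Their total contribution is at most $(\tau^{-1}+4R^{3d})De^{-M/R}\le R^{-18d}$. This proves (5).

**Step 3: All coordinates.** Apply $I_1,\dots,I_d$ to $F(t)p(z)$, with $I_i$ acting on $(t_i,z_i)$. By additivity of $\mu_a$, the result is $(\mathrm i\tau\omega)^{-d}\,\mathbb E\,F(t)e^{\mathrm i\omega\mu_a(t)}$. Applying $I_1^0,\dots,I_d^0$ instead gives $\hat H(j)$, where
$$H(z)=F(z)p(z)\prod_if_{ai}'(z_i).$$

Each functional preserves holomorphy in the other variables and has norm at most $D+1$. Replacing them one at a time and using (5), we obtain
$$|\hat H(j)|\le(\tau M)^{-d}\big|\mathbb E\,F(t)e^{\mathrm i\omega_{aj}\mu_a(t)}\big|+R^{-7d}\|F\|_{[1/R]},\qquad j\in\mathcal J.$$
By (3), the remaining coefficients have total modulus at most
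$$e^{-R/2}(5R)^d\|H\|_{[1/R]}\le R^{-4}\|F\|_{[1/R]}.$$
Summing all coefficients bounds $\|H\|_\infty$. On the real torus, $|H|\ge e^{-5D^2}D^{-d}|F|\ge(2/R)|F|$. Since $J\le R^{3d}$ and $R^{3d+1}\le M^d$, inequality (4) follows. □

We next introduce the dither. For a large integer $N$, put
$$\sigma=N^{-2ms-1},\qquad\Gamma=N^3/\sigma,\qquad\psi_a(y)=y+\sigma\sin(N^{2a}y),\qquad\Psi=\psi\circ\mu.$$
Then $\|\psi_a-\mathrm{id}\|_{C^s}\le1/N$, and $\Psi$ takes values in the tube $\Omega=\mu(\mathbb T^d)+[-\sigma,\sigma]^m$. Let $\mathcal P$ be the space of real trigonometric polynomials on $\mathbb T^m$ with frequencies $|j|_1\le N$, equipped with the norm
$$\|P\|=\sup_\Omega|P|+e^{-N}\|P\|_\infty.$$

**Lemma 2 (Dithered norming set).** *Every $P\in\mathcal P$ satisfies*
$$\|\partial_aP\|\le\Gamma\|P\|\quad(1\le a\le m),\qquad\|P\|\le2\|P\circ\Psi\|_\infty+2e^{-N}\|P\|_\infty.\tag{6}$$

*Proof.* Define $G_P(t,\alpha)=P(\mu(t)+\sigma\sin\alpha)$ on $\mathbb T^{d+m}$, with the sine taken component-wise. Its supremum norm is $\sup_\Omega|P|\le\|P\|$.

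If one variable is given an imaginary part of size at most $1/D$, each argument of $P$ has imaginary part of size at most $1$. On this strip,
$$|G_P|\le(2N+1)^me^N\|P\|_\infty\le e^{3N}\|P\|.$$
The three-lines theorem gives $|G_P|\le e\|P\|$ for imaginary parts up to $1/(3DN)$. By Cauchy's estimate, every first partial derivative on the real torus satisfies
$$|\partial G_P|\le\beta\|P\|,\qquad\beta=9DN.\tag{7}$$

For the first inequality, note that $\partial_{\alpha_a}G_P=\sigma\cos\alpha_a\,G_{\partial_aP}$. Every $\alpha_a$ is within $1/(2\beta)$ of a point where $|\cos\alpha_a|\ge1/(4\beta)$. Applying (7) to both $P$ and $\partial_aP$ yields
$$\sup_\Omega|\partial_aP|\le\tfrac12\|\partial_aP\|+4\beta^2\|P\|/\sigma.$$
Bernstein's inequality gives $e^{-N}\|\partial_aP\|_\infty\le N\|P\|$. Adding and rearranging, we get $\|\partial_aP\|\le(8\beta^2/\sigma+2N)\|P\|\le\Gamma\|P\|$.

For the second inequality, start from any $(t,\alpha)$. For $a=1,\dots,m$ in turn, move $t_1$ by at most $\pi DN^{-2a}$ so that $N^{2a}\mu_a(t)=\alpha_a$ modulo $2\pi$. This is possible because $|f_{a1}'|\ge1/D$. The later moves change the $a$th phase by at most $2\pi D^2/N^2$ in total.

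Let $t'$ be the final point. Then $(t',(N^{2a}\mu_a(t'))_a)$ is within $\ell^1$ distance $2\pi(D+mD^2)/N^2\le1/(2\beta)$ of $(t,\alpha)$, and $G_P$ equals $P(\Psi(t'))$ there. By (7), $\sup_\Omega|P|\le\|P\circ\Psi\|_\infty+\frac12\|P\|$, which gives the claim. □

**Proposition 1 (One exponential per stage).** *There is an absolute constant $C_0\ge1$ such that the following holds for every $D$-regular stage, every $\Lambda\ge(sD)^{C_0}$ and every $X\ge e^\Lambda$. Suppose that two inputs $z,\tilde z$ have $D$-regular densities and $\mathrm{TV}(z,\tilde z)\le X^{-\Lambda}$. Then each input can be assigned admissible warps for this stage so that the two outputs are within $e^{-X}$ in total variation.*

*Proof.* Put
$$N=\lceil X^2\rceil,\qquad R=N\Gamma=N^{2ms+5},\qquad T=R^{21sd^2}.$$
For a suitable $C_0$, the integers $N$ and $R$ are large and $X^{-\Lambda}\le T^{-8}$.

Both hierarchies use the input warp $g$ of Lemma 1. Write $t=g(z)$ and $\tilde t=g(\tilde z)$. The first hierarchy uses the hidden warp $\psi$. The second will use $\psi+v$ for a correction $v$ constructed below.

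Iterating the first inequality in (6) gives
$$|(y\cdot\nabla)^nP(w)|\le(\Gamma|y|_1)^n\|P\|\qquad(P\in\mathcal P,\ w\in\Omega,\ y\in\mathbb C^m,\ n\ge0).\tag{8}$$

**Step 1: A dual inequality.** Let $\mathcal P_0=\{P\in\mathcal P:P(\Psi(0))=0\}$. For $P\in\mathcal P_0$, put $F_a=(\partial_aP)\circ\Psi$.

If $|\mathrm{Im}\,\zeta|_\infty\le1/R$, then $|\mu_a(\zeta)-\mu_a(\mathrm{Re}\,\zeta)|\le D^2/R\le N^{-2m}$. Within this distance of the real line, $|\psi_a'|\le2$. Hence
$$|\Psi(\zeta)-\Psi(\mathrm{Re}\,\zeta)|_1\le2D^3/R\le1/\Gamma.$$
The Taylor series of $\partial_aP$ and (8) now give $\|F_a\|_{[1/R]}\le e\Gamma\|P\|$.

Integrating the gradient of $P\circ\Psi$ from $0$ gives $\|P\circ\Psi\|_\infty\le7D^3\max_a\|F_a\|_\infty$. Combine this with (6) and (4). The resulting term $14eD^3\Gamma R^{-3}\|P\|$ is at most $\frac12\|P\|$ and can be moved to the left. We obtain
$$\|P\|\le28D^3R^{20sd^2}\max_{a,\ 1\le\omega\le R^{15d}}\big|\mathbb E\,F_a(\tilde t)e^{\mathrm i\omega\mu_a(\tilde t)}\big|+4e^{-N}\|P\|_\infty.\tag{9}$$

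**Step 2: Solving the linearized problem.** Let $\mathcal V$ consist of tuples $\xi=(v_1,\dots,v_m,u)$, where $u\in\mathcal P$ and each $v_a$ is a real mean-zero trigonometric polynomial on $\mathbb T$ of degree at most $R^{15d}$. Give it the Euclidean norm $|\xi|^2=\sum_a\|v_a\|_{L^2}^2+\|u\|_{L^2}^2$. The variable $u$ records an exponentially small residual. Cauchy–Schwarz on the Fourier coefficients gives $\sum_a\|v_a\|_{C^s}\le T|\xi|$.

Define $\mathcal L:\mathcal V\to\mathcal P_0^*$ by
$$(\mathcal L\xi)(P)=\sum_a\mathbb E\,F_a(\tilde t)\,v_a(\mu_a(\tilde t))+e^{-N/2}\langle u,P\rangle_{L^2}.$$
Testing with one shifted cosine $v_a$ shows that $|\mathcal L^*P|$ is at least the maximum in (9). Testing with $u$ shows that $|\mathcal L^*P|\ge e^{-N/2}\|P\|_{L^2}\ge e^{-N}\|P\|_\infty$. Therefore
$$\|P\|\le T|\mathcal L^*P|.$$

It follows that $\mathcal L$ has the linear right inverse $\mathcal L^+=\mathcal L^*(\mathcal L\mathcal L^*)^{-1}$. Its norm is at most $T$: if $\xi=\mathcal L^+\phi=\mathcal L^*P$, then $|\xi|^2=\phi(P)\le T\|\phi\|\,|\xi|$.

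**Step 3: Nonlinear correction.** Define a continuous map $\Phi:\mathcal V\to\mathcal P_0^*$ by
$$\Phi(\xi)(P)=\mathbb E\,P\big(\Psi(\tilde t)+v(\mu(\tilde t))\big)-\mathbb E\,P(\Psi(t))+e^{-N/2}\langle u,P\rangle_{L^2}.$$
Since $\Psi$ takes values in $\Omega$, we have $\|\Phi(0)\|\le2\,\mathrm{TV}(z,\tilde z)\le2T^{-8}$. For $|\xi|\le T^{-6}$, the Taylor series and (8) give
$$\|\Phi(\xi)-\Phi(0)-\mathcal L\xi\|\le(\Gamma T|\xi|)^2\le T^{-8}.$$
Thus $\xi\mapsto\mathcal L^+(\mathcal L\xi-\Phi(\xi))$ sends the ball $|\xi|\le T^{-6}$ into the ball of radius $3T^{-7}$. By Brouwer's theorem it has a fixed point. Applying $\mathcal L$ at that point gives $\Phi(\xi)=0$.

The warp $\psi+v$ is admissible, since each displacement has mean zero and $C^s$ norm at most $1/N+T^{-5}\le\rho$. Let $w=\Psi(t)$ and $\tilde w=(\psi+v)(\mu(\tilde t))$. Evaluate $\Phi(\xi)=0$ on shifted cosines with their value at $\Psi(0)$ subtracted. This yields
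$$|\mathbb Ee^{\mathrm ij\cdot w}-\mathbb Ee^{\mathrm ij\cdot\tilde w}|\le2e^{-N/2},\qquad|j|_1\le N.\tag{10}$$

**Step 4: Gaussian smoothing.** Fix an event for the output of the stage. Let $Q(w)$ be its conditional probability given the warped hidden state $w$. This periodic function is the same in both hierarchies.

The Gaussian density satisfies $|\gamma_\Sigma(x+\mathrm iy)|=\gamma_\Sigma(x)e^{y^\top\Sigma^{-1}y/2}$. For $|\mathrm{Im}\,w|_\infty\le1/D$, we have $|\mathrm{Im}\,\nu(w)|_2^2\le D^3$. Integrating $\gamma_\Sigma(x-\nu(w))$ over the lift of the event therefore gives a holomorphic extension with $\|Q\|_{[1/D]}\le e^{D^4}$.

Expand $Q$ in a Fourier series. Use (10) for $|j|_1\le N$ and the trivial bound $2$ for $|j|_1>N$. By (3),
$$|\mathbb EQ(w)-\mathbb EQ(\tilde w)|\le2e^{D^4}(5D)^me^{-N/(2D)}\le e^{-\sqrt N}\le e^{-X}.$$
Taking the supremum over events proves the proposition. □

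## C Proof of Theorem 2

In this appendix, $C,c>0$ depend only on $K$ and may change between occurrences. For two hierarchies with the same architecture, set $h^L=\tilde h^L=\mathrm{id}$ and $\eta_\ell=W(t^\ell,\tilde t^\ell)$.

*Proof.* If the observed laws agree, then $\eta_L=0$. Proposition 2 below then gives $\eta_\ell=0$ and $h^\ell=\tilde h^\ell$ at every layer, together with $\theta=\tilde\theta$. This proves identifiability.

Suppose instead that $|\theta-\tilde\theta|\ge\delta$. Reading Proposition 2 upward from the root, a noiseless or matched transition increases $1/\eta_\ell$ at most polynomially, and a full transition at most to the exponential of a polynomial. Hence
$$\eta_L\ge1/\exp_K(\delta^{-C})\quad\text{(alternating)},\qquad\eta_L\ge\delta^C\quad\text{(matched)}.\tag{11}$$

For every law $\mathbb P$ on $\mathbb T^d$ with $d\ge3$, the empirical law satisfies $\mathbb E\,W(\mathbb P_n,\mathbb P)\le C_dn^{-1/d}$ (Dudley, 1969). From a countable $W$-dense subfamily of our models, select the first whose distance to $\mathbb P_n$ is within $1/n$ of the infimum. Its law is within $2W(\mathbb P_n,\mathbb P)+1/n$ of the truth. Markov's inequality and (11) prove (a) and (b).

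For (c), the law $\mathbb P_{\theta,h}$ is affine in $\theta$. By (11) and boundedness of the torus, $\mathrm{TV}(\mathbb P_{0,h},\mathbb P_{1/2,h})\ge c$ uniformly in $h$. Some event, depending only on $h$, therefore has a probability that is affine in $\theta$ with slope at least $c$. By Chebyshev's inequality, its empirical frequency estimates $\theta$ to accuracy $\delta$ from $C\delta^{-2}$ samples. □

**Proposition 2 (Stable removal of warps).** *For $1\le\ell\le L$,*
$$\eta_{\ell-1}\le\begin{cases}C\eta_\ell^c&\text{if the transition into layer }\ell\text{ is noiseless or matched},\\ C[\log(2+1/\eta_\ell)]^{-c}&\text{if it is full},\end{cases}$$
*where both bounds are read as zero when $\eta_\ell=0$. Also, $|\theta-\tilde\theta|\le C\eta_0^c$. For every $0\le\ell\le L$, the equality $\eta_\ell=0$ implies $h^\ell=\tilde h^\ell$.*

*Proof.* Write $\eta=\eta_\ell$ and $y=z^\ell$. When $\ell\ge1$, write $t=t^{\ell-1}$ and $d=d_{\ell-1}$. Call a quantity *small* if it is at most $C\eta^c$. All quantities to be estimated are bounded, so we may assume that $\eta$ is below a suitable constant.

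Let $\kappa=(\tilde h^\ell)^{-1}\circ h^\ell=\mathrm{id}+v$. Then $\kappa_a'\in[1/3,3]$ and
$$W(\kappa(y),\tilde y)\le2\eta.\tag{12}$$
Each $v_a$ vanishes somewhere, because $h_a^\ell-\tilde h_a^\ell$ has mean zero. To bound $\|v_a\|_\infty$, it is thus enough to bound its oscillation.

The root and the output of every full or matched transition have densities at least $c$, before and after warping. For full transitions this follows from the Gaussian noise. For matched transitions it follows by induction, since $t\mapsto(y_0,y_2,\dots,y_d)$ is a torus automorphism and the other coordinates are conditionally nondegenerate Gaussian. In particular, the input of each noiseless transition has a density bounded below.

We use two elementary facts.

- **(F1)** A $C$-Lipschitz function with small $L^2$ norm, under a density at least $c$, has small supremum norm. This follows by integrating over a ball around a point of maximum modulus.
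- **(F2)** Let $V(t)=\sum_jV_j(n_j\cdot t)$, where the $V_j$ are real, periodic and $C$-Lipschitz, and the $n_j$ are fixed, pairwise non-parallel, nonzero integer vectors. If $\|e^{\mathrm iV}-1\|_\infty$ is small, then each $V_j$ has small oscillation. Indeed, connectedness places $V$ uniformly near a single multiple of $2\pi$. The centered summands are orthogonal in $L^2$, so (F1) applies to each.

**Step 1: Noiseless transitions.** The function $|e^{\mathrm i(y_1+\dots+y_d-(d+1)y_0)}-1|^2$ vanishes at $\tilde y$. At $\kappa(y)$ it equals $|e^{\mathrm iV(t)}-1|^2$, where
$$V(t)=\sum_{i=1}^dv_i(S+t_i)-(d+1)v_0(S).$$
Its expectation is small by (12). As $d\ge2$, the linear forms in $V$ are pairwise non-parallel. Facts (F1) and (F2) show that $v_0,\dots,v_d$ are uniformly small. Since $t_i=y_i-y_0$, inequality (12) then shows that $W(t,\tilde t)$ is small.

If $\eta=0$, then $\kappa$ maps the image of (2) into itself and fixes the coordinates $y_0,\dots,y_d$. These coordinates determine the point, so $\kappa$ fixes the image pointwise. Every coordinate takes all values in $\mathbb T$ on that image. Hence $\kappa=\mathrm{id}$.

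**Step 2: Warps after a full or matched transition.** Write $y_\circ=(y_0,\dots,y_{3d})$, and let all sums in this step range over $0\le a\le3d$. The function
$$Z(y)=e^{\mathrm i(y_*-\sum y_a)}-e^{-1/2}$$
satisfies $\mathbb E[Z(\tilde y)\mid\tilde y_\circ]=0$. In the first hierarchy,
$$\Delta(y_\circ):=\mathbb E[Z(\kappa(y))\mid y_\circ]=q\Big(\sum y_a\Big)e^{-\mathrm i\sum v_a(y_a)}-e^{-1/2},$$
where $q(u)=\mathbb E\,e^{\mathrm i\epsilon+\mathrm iv_*(u+\epsilon)}$ with $\epsilon\sim\mathcal N(0,1)$.

The test function $y\mapsto\overline{\Delta(\kappa^{-1}(y_\circ))}\,Z(y)$ is $C$-Lipschitz. Its expectation is zero at $\tilde y$ and equals $\mathbb E|\Delta(y_\circ)|^2$ at $\kappa(y)$. By (12) and (F1), $\|\Delta\|_\infty$ is small. Thus $e^{\mathrm i\sum v_a(y_a)}$ is uniformly close to a function of $\sum y_a$.

For $a\ne b$, compare $(y_a,y_b)=(u,u')$ with $(u+u',0)$, keeping the other coordinates fixed. This shows that $\|e^{\mathrm iV}-1\|_\infty$ is small for
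$$V(u,u')=v_a(u)+v_b(u')-v_a(u+u')-v_b(0).$$
By (F2), all of $v_0,\dots,v_{3d}$ are small. Hence $W(y_\circ,\tilde y_\circ)$ is small.

If $\eta=0$, these $v_a$ vanish and $q\equiv e^{-1/2}$. Then $\mathbb Ee^{\mathrm i\kappa_*(u+\epsilon)}=\mathbb Ee^{\mathrm i(u+\epsilon)}$ for every $u$. Gaussian convolution is injective on $\mathbb T$, so $v_*=0$ as well.

**Step 3: Passing to the parent layer.** In a matched transition, $t$ is an integer-linear function of $y_\circ$. Hence $W(t,\tilde t)$ is small.

In a full transition, $(y_i-y_0)_{1\le i\le d}$ equals $t$ plus an independent Gaussian vector of known covariance. Dividing by its characteristic function gives
$$|\mathbb Ee^{\mathrm ij\cdot t}-\mathbb Ee^{\mathrm ij\cdot\tilde t}|\le C\eta^ce^{C|j|^2}.$$
The Fejér mean of order $J$ approximates any $1$-Lipschitz function within $CJ^{-1/2}$. Therefore
$$W(t,\tilde t)\le CJ^{-1/2}+C\eta^ce^{CJ^2}.$$
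Choose $J$ to be a sufficiently small multiple of $\sqrt{\log(1/\eta)}$, rounded down, or let $J\to\infty$ if $\eta=0$. This gives the logarithmic bound.

**Step 4: The root.** At $\ell=0$, all marginals of $y$ and $\tilde y$ are uniform, and $\kappa_a(y_a)$ has density at most $3$. Approximate the indicator of an arc by Lipschitz functions on the scale $\sqrt\eta$. By (12), the lengths of any arc and of its image under $\kappa_a$ differ by at most $C\sqrt\eta$. Taking arcs that start at a zero of $v_a$ gives $\|v_a\|_\infty\le C\sqrt\eta$, which includes $v_a=0$ when $\eta=0$. Hence $W(y,\tilde y)$ is small. Since $\theta=2\,\mathbb E\cos(y_1-y_2)$, the difference $|\theta-\tilde\theta|$ is small too. □
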